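# Converging to Stability at the Optimal Rate in Two-Sided Bandits: A Sharp Threshold in the Arms' Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider repeated two-sided matching in which neither the players nor the arms know their preferences, and each arm settles conflicts by comparing confidence intervals of radius $\sqrt{\alpha\ln t/n}$. Pokharel and Das give a convergence guarantee for this model, but no rate. We determine which rates are attainable. The players can hold the expected number of unstable time-steps to $O(\log T)$ in every market if and only if $\alpha\ge2$. Below this threshold, a logarithmic rate in one market forces a rate close to $T^{1-\alpha/2}$ in another, and this exponent is tight. Above it, we give an algorithm in which players observe only their own acceptances and rewards. Its leading term matches, market by market and up to a factor depending only on $\alpha$, a lower bound for any central planner that converges to the same stable matching.

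## 1 Introduction

The theory of stable matching [6] starts from agents who know whom they prefer. In the two-sided bandit problem of Das and Kamenica [5], they must find this out by being matched and observing noisy rewards. When only the proposers (*players*) are uncertain, the CA-UCB algorithm of Liu et al. [9] has $O(\log^2T)$ stable regret, with a factor exponential in the market size. Pokharel and Das [11] let the other side (*arms*) be uncertain too. Their arms follow a simple rule: accept the proposer with the highest confidence interval, and randomize when intervals overlap. Their main result is that, with probability tending to one, their algorithm PCA-UCB eventually behaves like CA-UCB. It does not bound the number of unstable time-steps.

Later work obtains rates by asking more of the arms. Write $K$ for the number of arms and $\Delta$ for the smallest preference gap. Pagare and Ghosh [10] obtain $O(K\log T/\Delta^2)$ regret when both sides can write on a shared blackboard, and polynomial regret otherwise. Zhang and Fang [14] obtain logarithmic regret under a condition on how quickly the arms learn. Basu [2] bounds the number of unstable steps by $O(K\log T/\Delta_{\mathcal A}^2)$ for a gap $\Delta_{\mathcal A}\ge\Delta$, using shared flags and messages from the arms. Chen, Gao and Zhang [4] obtain $O(K^4\log T/\Delta^2)$ from local feedback, even without a common clock and with arrivals and departures, by having the arms run a purpose-built protocol. Shah et al. [13] study trial-and-error dynamics with noiseless utilities.

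We keep the arms' rule of [11] and ask for the best rate that the players can achieve against it.

### Contributions:

First, we find a sharp threshold. For unit-variance rewards and intervals of radius $\sqrt{\alpha\ln t/n}$, logarithmic convergence in every market is possible exactly when $\alpha\ge2$. For $\alpha<2$, every rate that grows faster than $\log T$ is possible, but insisting on $O(\log T)$ in one market costs nearly $T^{1-\alpha/2}$ in another. This covers the value $\alpha=3/2$ used in [11]. For a single learner, UCB with too small an exploration constant is known to have polynomial regret [12]. Here the players decide how often each arm samples each of them, and we show that they still cannot compensate with logarithmically many samples.

Second, for $\alpha>2$ we replace the worst-case factor $K/\Delta^2$ by a quantity $H$ that adds up the difficulties of the individual potential blocking pairs, and we prove a matching lower bound. The algorithm needs no public matching, no messages, and no knowledge of the gaps or the horizon. When the stable matching is unique, its leading term is within a constant factor of the best possible. It is then never larger in order than that of [2], and can be smaller by a factor of order $K$.

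## 2 Setting

There are $N$ players $p_i$ and $K\ge\max\{N,2\}$ arms $a_k$. At each time-step every player proposes to one arm, and every arm with a proposal accepts exactly one. If $a_k$ accepts $p_i$, the player receives a reward from $\mathcal N(\mu_i^k,1)$ and the arm one from $\mathcal N(\gamma_i^k,1)$. All rewards are independent. Let $n_i^k(t)$ count the matches of this pair before step $t$.

Each agent's means are distinct and determine its preferences, and any partner is preferred to none. Let $\Delta$ be the smallest difference between two means of the same agent, capped at $1$. Pokharel and Das fix this difference to be $1$. Since the noise variance is also fixed, that is a restriction, and we do not impose it. Agents know $K$ and the current time, but not $\Delta$ or the horizon $T$.

A player and an arm *block* a matching if they prefer each other to their assignments. A matching is *stable* if no pair blocks it. Let $U(T)$ be the number of steps $t\le T$ with an unstable matching, and let $D_M(T)$ be the number at which the matching differs from $M$. If $M$ is stable, then $U(T)\le D_M(T)$. A bound on $\mathbb E\,U(T)$ also bounds every agent's pessimal stable regret, up to the range of its mean payoffs.

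**Arms' Choice of Players:** The *interval* of a partner sampled $n$ times is its empirical mean $\pm\sqrt{\alpha\ln t/n}$, where $\alpha\ge0$. One interval *lies below* another if they are disjoint and it is the lower one. Arms follow the *interval rule* of [11]. An arm gives priority to proposers it has never sampled. If there are none, it finds the proposer with the highest upper endpoint, and accepts uniformly at random among the proposers whose intervals meet that one.

Call a conflict between exactly two previously sampled players a *duel*. We use only the following consequence of the rule: in a duel, a player whose interval lies below the other's loses, and if the intervals meet, a fair coin decides.

**Feedback:** Players never see the arms' rewards. We distinguish two scenarios.

- Under **public feedback**, as in [11], each player sees his own rewards and the whole matching.
- Under **private feedback**, each player sees only whether he was accepted and his own reward.

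## 3 Public Feedback and RT

Our first algorithm, Repeated Tournaments (RT), works in periods of doubling length. In period $j$ the players run at least $b_j$ *checks*. A check samples every pair once and stages one duel for every arm and every two players. The players continue until their own rankings are clear and the last $4j$ checks agree. They then play the player-optimal stable matching of the observed preferences. Reporting progress through the public matching follows Kong and Li [7], and slowly increasing exploration follows Basu et al. [3]. Appendix B gives the details.

For the impossibility result, two players and two arms suffice.

**Definition 1 (The Markets $I_x$).** For $x\ne1$, the market $I_x$ has $N=K=2$. Both players have $\mu_i^1=1$ and $\mu_i^2=0$. The arms have $\gamma_1^1=\gamma_1^2=1$, $\gamma_2^2=0$ and $\gamma_2^1=x$.

**Theorem 1 (Threshold for Logarithmic Convergence).** *Suppose feedback is public.*

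*(a) If $\alpha\ge2$, then RT with $b_j=6$ has $\mathbb E\,U(T)=O(\log T)$ in every market.*

*(b) If $\alpha<2$ and a policy has $\mathbb E\,U(T)=O(\log T)$ in $I_0$, then for every $\eta>0$ there is $x>1$ such that, in $I_x$,*
$$\mathbb E\,U(T)\ge T^{1-\alpha/2-\eta}\quad\text{for infinitely many }T.$$
*This holds even if the players pool all their observations.*

*(c) If $\alpha<2$, then RT with $b_j=6$ has $\mathbb E\,U(T)=O(\log T)$ whenever $\Delta=1$, in particular in $I_0$, and $\mathbb E\,U(T)=O(T^{1-\alpha/2})$ in every market. For any $\varphi(T)\to\infty$, another choice of $(b_j)$ gives $O(\varphi(T)\log T)$ in every market.*

*The implied constants may depend on the market. The upper bounds also hold for $\mathbb E\,D_{M^*}(T)$, where $M^*$ is the player-optimal stable matching.*

The reason for (b) is that once two intervals are disjoint, duels have the same outcome however far apart the intervals are. A misleading sample that just separates them has probability about $t^{-\alpha/2}$ when the true gap is small, whatever the sample size. Part (b) also holds, with $\alpha=0$, for the arms in the Thompson Sampling variant of [11]. In the exact setting of [11], where $\alpha=3/2$ and $\Delta=1$, part (c) gives a logarithmic rate.

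## 4 Private Feedback and SAR

We next identify the coefficient of $\log T$ above the threshold. A pair fails to block as soon as one of its members prefers its current partner, so the relevant gap is the larger of two.

**Definition 2 (Margin and Hardness).** Let $M$ be stable. Write $M(i)$ for the index of $p_i$'s arm and $M^{-1}(k)$ for the index of $a_k$'s player. The *margin* of a pair $(p_i,a_k)\notin M$ is
$$d_i^k=\min\Bigl\{1,\ \max\bigl\{\mu_i^{M(i)}-\mu_i^k,\ \gamma_{M^{-1}(k)}^k-\gamma_i^k\bigr\}\Bigr\},$$
where the second difference is omitted if $a_k$ is unmatched. With sums over pairs outside $M$, the *hardness* of $M$ is
$$H(M)=\max\Bigl\{\max_i\sum_k(d_i^k)^{-2},\ \max_k\sum_i(d_i^k)^{-2}\Bigr\}.$$

Since $\Delta\le d_i^k\le1$, we have $K-1\le H(M)\le K/\Delta^2$.

**Players' Choice of Arms:** In Screen-and-Repair (SAR), each player keeps an arm as his *seat*. In every epoch he screens the other arms. He dismisses an arm when his own intervals rule it out, or when it rejects him many times in a row. Undecided pairs collect samples in parallel at random times, at rates proportional to their past sample counts. These counts track the unknown margins, so the players build a nearly optimal schedule without exchanging estimates. If screening fails, the affected players repair the matching along the two-phase best-response path of Ackermann et al. [1]. Appendix D gives the full algorithm.

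**Theorem 2 (Convergence of SAR).** *Let $\alpha>2$ and suppose feedback is private. Under SAR, with probability one, the seats eventually stay fixed at a stable matching $M_\infty$. For all $T\ge16$,*
$$\mathbb E\,U(T)\le\mathbb E\,D_{M_\infty}(T)\le C\Bigl(\mathbb E[H(M_\infty)]\ln T+K^5\ln\ln T+(K/\Delta)^8\Bigr),$$
*where $C$ depends only on $\alpha$.*

Near-ties that do not affect stability are absent from the leading term. To compare with [2], suppose the means lie in $[0,1]$ and the stable matching is unique. A partial ranking that certifies it must contain, for each unmatched pair, one of the two comparisons in Definition 2. Hence $\Delta_{\mathcal A}\le\min d_i^k$ and $H\le K/\Delta_{\mathcal A}^2$. If one margin equals $d$ and the others are of constant size, then $H=\Theta(K+d^{-2})$, whereas $K/\Delta_{\mathcal A}^2\ge Kd^{-2}$.

Call a rule for choosing matchings *uniformly good* if $\mathbb E\,U(T)=o(T^\eta)$ for every $\eta>0$ in every market.

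**Theorem 3 (Matching Lower Bound).** *Consider a uniformly good rule, possibly run by a planner who sees all rewards of both sides. Consider a market in which each agent's means lie in an interval of length $1$. For every stable $M$ and every $\varepsilon\in(0,1)$,*
$$\mathbb P\bigl(D_M(T)\le(1-\varepsilon)H(M)\ln T\bigr)\to0.$$
*Consequently, $\liminf_T\mathbb E\,D_{M_\infty}(T)/\ln T\ge\mathbb E[H(M_\infty)]$ for every random stable matching $M_\infty$.*

The proof follows Lai and Robbins [8]; see [2] for a related bound on unstable steps. For unit-range means and a unique stable matching, Theorems 2 and 3 show that the optimal rate is $\Theta(H\log T)$, both for a planner and for players with private feedback.

## 5 Conclusion and Future Work

The width of the arms' intervals decides whether logarithmic convergence is possible, and above the threshold decentralization costs only a constant factor in the leading term.

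Several questions remain. When there are several stable matchings, SAR need not reach the player-optimal one, as RT and [4, 10, 14] do, or the one of least hardness. Its bound is then incomparable with that of [2]. The constant and lower-order terms in Theorem 2 are large, so the improvement is asymptotic. We also leave open whether the rate $O(H\log T)$ is attainable at $\alpha=2$.

## References

[1] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. Uncoordinated two-sided matching markets. *EC*, 2008.

[2] S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.

[3] S. Basu, K. A. Sankararaman, and A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*, 2021.

[4] J. Chen, M. Gao, and Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.

[5] S. Das and E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.

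[6] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.

[7] F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

[8] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.

[9] L. T. Liu, F. Ruan, H. Mania, and M. I. Jordan. Bandit learning in decentralized matching markets. *JMLR* 22, 2021.

[10] T. Pagare and A. Ghosh. Explore-then-commit algorithms for decentralized two-sided matching markets. arXiv:2408.08690, 2024.

[11] G. Pokharel and S. Das. Converging to stability in two-sided bandits: The case of unknown preferences on both sides of a matching market. arXiv:2302.06176, 2023.

[12] A. Salomon, J.-Y. Audibert, and I. El Alaoui. Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem. *JMLR* 14, 2013.

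[13] V. Shah, B. L. Ferguson, and J. R. Marden. Trial-and-error learning in decentralized matching markets. arXiv:2411.02377, 2024.

[14] Y. Zhang and Z. Fang. Decentralized two-sided bandit learning in matching market. *UAI*, 2024.

## A Preliminaries

We draw all rewards in advance, so that the $n$-th match of a pair reveals the $n$-th entries of that pair's two reward tables. The random numbers used by the agents at each step are also drawn in advance.

**Lemma A.1 (Change of Measure).** *Let $\mathbb P$ and $\mathbb Q$ differ only in the means of the table entries. Suppose that, among the entries whose means differ, an event $A$ depends on a fixed finite set only. Let $\kappa$ be half the sum of the squared differences of means over this set. Then for every $\delta>0$,*
$$\mathbb P(A)\ge\mathbb Q(A)^{1+1/\delta}e^{-(1+\delta)\kappa}.$$

*Proof.* The likelihood ratio $\Lambda=d\mathbb Q/d\mathbb P$ of these Gaussian entries satisfies $\mathbb E_{\mathbb P}\Lambda^{1+\delta}=e^{\delta(1+\delta)\kappa}$. Hölder's inequality gives $\mathbb Q(A)=\mathbb E_{\mathbb P}[\Lambda\mathbf 1_A]\le\mathbb P(A)^{\delta/(1+\delta)}e^{\delta\kappa}$. ∎

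Both algorithms use a routine SEAT. Each player starts with some arm as his seat. For $K$ steps he proposes to his seat, and after each rejection he moves his seat to the cyclically next arm.

**Lemma A.2.** *SEAT ends with distinct seats. If the seats were already distinct, it changes nothing.*

*Proof.* A conflict at $a_k$ in any step but the first involves a player just rejected by $a_{k-1}$. So a conflict in step $K$ implies that all $K$ arms have had conflicts. An arm that receives a proposal receives one in every later step. A conflict in step $K$ would therefore need $K+1$ players. The second claim is immediate. ∎

In a *tour*, players with distinct seats shift cyclically through the arms for $K$ steps. Every pair is matched once, and the seats do not change.

## B Full Algorithm for RT

The input is a nondecreasing integer sequence with $6\le b_j\le j+6$. The players first run SEAT from $a_1$ and keep the resulting seats. A player can then publish a bit in one step: all others propose to their seats, and he proposes to his own seat exactly when the bit is $1$. Players compute their own intervals with parameter $8$ in place of $\alpha$.

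A *check* has three parts.

1. The players make a tour.
2. For every arm and every two players, these two duel at that arm while the others propose elsewhere.
3. Each player publishes, for every ordered pair of arms, whether his interval for the first lay below his interval for the second at the end of part 2.

Its length $c$ depends only on $N$ and $K$. Fix $j_0$ with $2^{j_0}>K$ and $2^j\ge c(j+6)$ for all $j\ge j_0$. Players stay at their seats until step $2^{j_0}$. For $j\ge j_0$, *period* $j$ consists of the steps in $[2^j,2^{j+1})$. The players run checks in it until all of the following hold:

- (R1) At least $b_j$ checks have been run in this period.
- (R2) At least $4j$ checks have been run overall, and the last $4j$ have the same duel winners.
- (R3) In the last check, each player's intervals were pairwise disjoint.

They then *commit* for the rest of the period. They play the player-optimal stable matching for the published rankings and the duel results, or stay at their seats if the duel results are intransitive. If they need another check and it does not fit into the period, they stay at their seats for the remaining steps, of which there are fewer than $c$.

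## C Full Proof of Theorem 1

### C.1 The Upper Bounds

Let $J=\lfloor\log_2T\rfloor$ and $\sigma_j=\sum_{j_0\le h<j}b_h$. In this appendix, implied constants may depend on the market and on $\alpha$.

**Lemma C.1.** *For every $\alpha\ge0$ and $J\ge j_0$, RT satisfies*
$$\mathbb E\,D_{M^*}(T)=O\Bigl(\sum_{j=j_0}^J\bigl(b_j+2^{(1-\alpha/2)j}e^{-\sigma_j\Delta^2/8}\bigr)\Bigr).$$

*Proof.* We first count checks. Take an integer constant $C'$ so large that all radii with $n\ge C'J$ and $t<2^{J+1}$ are less than $\Delta/4$, and
$$4NK\sum_{n\ge C'J}e^{-n\Delta^2/32}=O(2^{-J}).$$
Outside an event of this probability, every empirical mean of at least $C'J$ rewards is within $\Delta/4$ of its mean. Then, through period $J$, every check numbered at least $C'J$ has the correct winners and satisfies (R3). So (R2) and (R3) hold after every check numbered at least $(C'+4)J$, and there are at most $(C'+4)J+\sum_{j\le J}b_j$ checks. The expected number of uncommitted steps is thus $O(\sum_{j\le J}b_j)$.

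It remains to bound the probability that period $j$ commits to wrong preferences. A wrong player ranking requires one of that player's intervals to miss its mean. A union bound over pairs and sample counts bounds this probability by $2NK\cdot2^{j+1}\cdot2^{-4j}$.

Now fix an arm and two players, and consider their duels at this arm in part 2 of the checks. Call such a duel *misjudged* if the better player's interval lies below the worse player's. Call it *unlucky* if it is not misjudged but the worse player wins. Given the past, each duel is unlucky with probability at most $1/2$.

In the duels of period $h$, both sample counts exceed $\sigma_h$. A misjudged duel requires one of the two empirical means to err, in a given direction, by at least its radius plus $\Delta/2$. So period $h$ contains a misjudged duel with probability at most
$$\pi_h=2\sum_{n>\sigma_h}\exp\Bigl(-\frac n2\Bigl(\sqrt{\tfrac{\alpha h\ln2}{n}}+\tfrac\Delta2\Bigr)^2\Bigr)=O\bigl(2^{-\alpha h/2}e^{-\sigma_h\Delta^2/8}\bigr).$$

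Suppose period $j$ commits with the wrong winner, so that the worse player won the last $4j$ duels. There are two cases.

- All these duels were unlucky. A union bound over the start of the run gives probability at most $2^{j+1}2^{-4j}$.
- The last misjudged one among them occurred in some period $h\le j$. Then the first six duels of each of the periods $h+1,\dots,j$ were unlucky. For each $h$, this has probability at most $\pi_h2^{-6(j-h)}$.

A wrong commitment in period $j$ costs at most $2^j$ steps. The terms of order $2^j2^{-3j}$ are summable, and
$$\sum_{j\le J}2^j\sum_{h\le j}\pi_h2^{-6(j-h)}\le2\sum_{h\le J}2^h\pi_h.$$
Summing over arms and pairs of players proves the lemma. ∎

For $b_j=6$, the second summand in Lemma C.1 is $O\bigl((2^{1-\alpha/2}e^{-3\Delta^2/4})^j\bigr)$. This is summable if $\alpha\ge2$. It is also summable if $\Delta=1$, since $2e^{-3/4}<1$. For $\alpha<2$, its sum is always $O(T^{1-\alpha/2})$.

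Given $\varphi\to\infty$, choose $b_j\to\infty$ so slowly that $b_{\lfloor\log_2T\rfloor}=O(\varphi(T))$. Then $\sigma_j/j\to\infty$, so the second summand is summable in every market. This proves (a) and (c).

### C.2 The Lower Bound

We use only the following property of arm $a_1$.

**(W)** For every $\varepsilon>0$ there is $n_0$ for which the following holds. In a duel with counts $n,n'\ge n_0$ and empirical means in $[-1,2]$, the higher empirical mean wins if the difference exceeds $\varepsilon+\sqrt{\alpha\ln t/n}+\sqrt{\alpha\ln t/n'}$.

The interval rule satisfies (W). The Thompson Sampling arms of [11] satisfy it with $\alpha=0$, because their intervals are centred at the posterior mean and have the reciprocal posterior precision as radius.

Let $\mathbb P_x$ be the law of the process in $I_x$, and let $M=\{(p_1,a_1),(p_2,a_2)\}$. This is the only stable matching of $I_0$, and $(p_2,a_1)$ blocks it when $x>1$. Write $n(t)=n_2^1(t)$, and let $Y_1,Y_2,\dots$ be the table of $a_1$'s rewards from $p_2$.

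**Step 1: the sampling rate in $I_0$.** By hypothesis, $\mathbb E_0D_M(T)=O(\log T)$. By Markov's inequality and Borel–Cantelli, almost surely $D_M(2^j)\le2^{j-1}$ for all large $j$. Hence $n_1^1(t)\ge t/4$ for all large $t$. Define
$$R=\liminf_{t\to\infty}\frac{n(t)}{\ln t}=\liminf_{j\to\infty}\frac{n(2^j+1)}{\ln2^j}.$$
The two expressions agree because $n(t)$ is monotone. Since $n(t)\le D_M(t)$, Fatou's lemma shows that $R$ is almost surely finite.

Fix $\rho$ in the support of the distribution of $R$. Put $y_0=1$ if $\rho\le\alpha$, and $y_0=\sqrt{\alpha/\rho}$ otherwise. In both cases $\rho y_0^2\le\alpha$.

Fix $\delta\in(0,1)$ and let $y=\min\{1,y_0+\delta\}$. If $y=1$, take $\varepsilon=\delta$. If $y<1$, then $\rho>0$, and we take $0<\varepsilon<\min\{\delta,\rho\}$ with
$$y-4\varepsilon>\sqrt{\alpha/(\rho-\varepsilon)}.\tag{1}$$

Let $F_h$ be the event that all of the following hold:

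- $|R-\rho|<\varepsilon$.
- For all $t>h$, we have $n(t)\ge(\rho-\varepsilon)\ln t$ and $n_1^1(t)\ge t/4$, and $a_1$'s empirical mean for $p_1$ is within $\varepsilon$ of $1$.
- For all $n>h$, the average of $Y_1,\dots,Y_n$ is within $\varepsilon$ of $0$.

By the above and the strong law of large numbers, $\mathbb P_0(F_h)\to\mathbb P_0(|R-\rho|<\varepsilon)>0$. Fix $h\ge4n_0$ such that $\mathbb P_0(F_h)>0$ and $\sqrt{4\alpha\ln t/t}\le\varepsilon$ for all $t>h$.

**Step 2: a change that the players cannot see.** Run the market a second time with the same randomness, but add $1-y$ to $Y_n$ for every $n>h$. Let $\mathbb Q$ be the law of this run. We claim that on $F_h$ the two runs have the same proposals and matchings at all times.

If $y=1$, the runs are identical. Otherwise, suppose they agree before step $t$. The players and $a_2$ have then seen the same history, so they act identically at step $t$. So does $a_1$ if $n(t)\le h$ or if it receives at most one proposal.

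In the remaining case $t>n(t)>h$, and there is a duel at $a_1$. In either run, the empirical mean of $p_2$ lies in $[-\varepsilon,1-y+\varepsilon]$ and that of $p_1$ in $[1-\varepsilon,1+\varepsilon]$. By (1), their difference is at least
$$y-2\varepsilon>2\varepsilon+\sqrt{\alpha/(\rho-\varepsilon)}.$$
The right side is at least $\varepsilon$ plus the two radii. By (W), $p_1$ wins in both runs, which proves the claim.

**Step 3: change of measure.** For $T=2^j$, let
$$A_j=\{n(T+1)\le(\rho+\delta)\ln T,\ \ D_M(T)\le T/2\}.$$
Almost surely on $F_h$, infinitely many $A_j$ occur in the first run, and hence in the second. By Borel–Cantelli, $\sum_j\mathbb Q(A_j)=\infty$. So $\mathbb Q(A_j)\ge j^{-2}$ for infinitely many $j$.

Let $x=1+\delta$. Under $\mathbb Q$ and $\mathbb P_x$, the means of $Y_n$ differ by at most $2$ for $n\le h$, and by $y+\delta\le y_0+2\delta$ for $n>h$. The event $A_j$ depends on $Y_n$ only for $n\le(\rho+\delta)\ln T$. Lemma A.1 therefore gives, for infinitely many $j$,
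$$\mathbb E_xU(T)\ge\frac T2\,\mathbb P_x(A_j)\ge\tfrac12e^{-4h}\,j^{-2(1+1/\delta)}\,T^{1-\lambda(\delta)},$$
where $\lambda(\delta)=\tfrac12(1+\delta)(\rho+\delta)(y_0+2\delta)^2$. As $\delta\to0$, we have $\lambda(\delta)\to\rho y_0^2/2\le\alpha/2$. Choosing $\delta$ with $\lambda(\delta)<\alpha/2+\eta$ proves (b). ∎

## D Full Algorithm for SAR

Fix $\xi\in(0,1/10]$ with $\beta:=2(1+\xi)^5<\alpha$. Let $t_1=(10K)^6$ and $t_{r+1}=\lceil2t_r^{1+\xi}\rceil$. *Epoch* $r$ consists of the steps in $[t_r,t_{r+1})$ and uses the parameters
$$\ell=\ln t_r,\qquad L=\lceil4\ell\rceil,\qquad W=\lfloor t_r/(7K^4)\rfloor,\qquad B_s=2^sKL.$$
Players compute their intervals with parameter $\alpha$ from all their past rewards. The *holder* of an arm is the player whose seat it is.

Before epoch 1, the players run SEAT from $a_1$, make one tour, and wait at their seats. Each epoch then has five parts.

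**1. Seat.** Run SEAT, with unseated players starting from $a_1$. The index of a player's resulting seat is his *label* for this epoch.

**2. Rest.** Everyone proposes to his seat for $W$ steps.

**3. Screen.** Player $p_i$ starts with the set $S_i$ of all arms except his seat (*pending* arms) and an empty set $V_i$ (*watched* arms). For $s=1,2,\dots$, as long as $B_s\le W$, run the following *stage*.

- **Challenges.** For each residue $z$ modulo $K$ there are two slots of $L$ steps. A player $p_i$ with label $u$ considers the arm $a_k$ with $k\equiv z-u$. If $a_k\in S_i$, he proposes to it throughout the first slot when $u<k$, and throughout the second when $u>k$. At all other times he proposes to his seat.
- **Removal.** An arm that rejected all $L$ of his challenges in this stage moves from $S_i$ to $V_i$. Any other arm whose interval lies below that of his seat is deleted from $S_i$.
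- **Sampling.** Using the current counts, set $v_i^k=n_i^k+L$. Set $x_i^k=24v_i^k/B_s$ for $a_k\in S_i$, and $x_i^k=0$ otherwise. A player is *active* if $S_i\neq\emptyset$, or if he was rejected at his seat during this stage's challenges. For $B_s$ steps, inactive players propose to their seats. Independently at each step, an active player proposes to $a_k$ with probability $x_i^k$, and with the remaining probability to a uniformly random arm. If $\sum_kx_i^k>1$, he always chooses uniformly.

**4. Repair.** A player starts *calm* if $S_i=\emptyset$, and *alert* otherwise. There are $2K^2$ sweeps, each giving one *turn* to every label in $\{1,\dots,K\}$. Only alert players use their turns, and in the first $K^2$ sweeps only if they have a seat. Unused turns take the same time as used ones.

Each step below concerns one arm. A player with no other instruction proposes to his seat or, if he has none, to an arm other than the one concerned. A turn has three parts.

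- **Visits.** The player using the turn proposes to each arm for $W$ steps. An arm is *open* if it accepts him more than $W/2$ times. He selects the open arm with the highest empirical mean, if there is one.
- **Claims.** There is one step for each arm. If the selected arm is not his seat, he proposes to it in its step, and makes it his seat if accepted. A holder who is rejected in the claim step of his own arm loses his seat and becomes alert.
- **Probes.** Whether or not the turn was used, there is a slot of $L$ steps for each label and each arm $a_k$. If the player $p_i$ with that label is calm and $a_k\in V_i$, he proposes to $a_k$ until he is rejected or the slot ends. If he is never rejected, he becomes alert.

**5. Stay.** Until the epoch ends, everyone proposes to his seat, or to $a_1$ if he has none.

The choice of $t_1$ ensures $2KL\le W$. Parts 1–4, the *working part*, therefore take at most
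$$K+W+4W+2K^3(KW+K+K^2L)\le7K^4W\le t_r$$
steps, and end before step $2t_r\le t_{r+1}$.

In every stage, each pending pair gets one challenge slot. During it, the only other proposer to that arm is its holder, if it has one. Consequently, **if a pair is still pending after Removal, the holder of its arm (if any) is active**, because the challenger won at least once.

## E Full Proof of Convergence of SAR

In this appendix, $C$ denotes constants that depend only on $\alpha$. Set $c_1=(\sqrt\alpha-\sqrt\beta)^2$, $c_2=25\alpha$ and $c_3=c_2+10$. Note that $L\le5\ell$ and $(1+\xi)\ln t_r\le\ln t_{r+1}\le1.2\ln t_r$.

### E.1 Preliminaries

Let $G_r$ be the event that the following three statements hold in epoch $r$.

- (G1) In every table and for every $n\le2t_r$, the average of the first $n$ entries is within $\sqrt{\beta\ell/n}$ of its mean.
- (G2) Whenever a player loses duels to the same opponent at the same arm in $L$ consecutive steps of the working part, his interval lies below the opponent's in at least one of them.
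- (G3) In every Sampling block in which all row and column sums of $(x_i^k)$ are at most $1/2$, every pending pair is matched at least $v_i^k$ times.

**Lemma E.1.** $\mathbb P(G_r^c)\le CK^3\ell\,t_r^{-(1+\xi)^4}$.

*Proof.* For (G1), cover $[1,2t_r]$ by at most $C\ell$ ranges $[(1+\xi)^j,(1+\xi)^{j+1}]$. By the maximal inequality for Gaussian sums, a given table fails in a given range with probability at most $2e^{-\beta\ell/(2(1+\xi))}=2t_r^{-(1+\xi)^4}$. There are $2NK$ tables.

For (G2), a player whose interval does not lie below his opponent's loses with conditional probability at most $1/2$. A union bound gives failure probability at most $K^3t_r2^{-L}\le K^3t_r^{-3/2}$.

For (G3), condition on the past and fix a pending pair $(p_i,a_k)$. No inactive player proposes to $a_k$. An active player $p_j$ avoids $a_k$ with probability at least $(1-x_j^k)(1-1/K)$. So at each step, independently, $p_i$ is the only proposer to $a_k$ with probability at least
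$$x_i^k\Bigl(1-\sum_jx_j^k\Bigr)(1-1/K)^{K-1}\ge\frac{x_i^k}{2e}\ge\frac{x_i^k}6.$$
The expected number of such steps is at least $4v_i^k$. By the Chernoff bound, there are fewer than $v_i^k$ with probability at most $e^{-v_i^k}\le t_r^{-4}$. There are at most $K^2t_r$ choices of pair and stage. Since $(1+\xi)^4<3/2$, the lemma follows. ∎

**Lemma E.2 (Comparing Two Partners).** *Assume (G1). At a step of the working part, let an agent compare two partners, and let $g$ be the mean of the first minus the mean of the second.*

*(i) If the second interval lies below the first, then $g>0$ and the second partner has more than $c_1\ell/g^2$ samples.*

*(ii) If $g>0$ and both partners have at least $c_2\ell/g^2$ samples, then the second interval lies below the first.*

*Proof.* The radius for $n$ samples is between $\sqrt{\alpha\ell/n}$ and $\sqrt{2\alpha\ell/n}$. By (G1), each interval therefore contains all points within $\sqrt{c_1\ell/n}$ of the true mean, which gives (i). It also lies within $(1+\sqrt2)\sqrt{\alpha\ell/n}$ of the true mean. In (ii), this distance is less than $g/2$. ∎

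Call an epoch *long* if $W\ge200c_3^2K\ell^2/\Delta^4$, and *good* if it is long and $G_r$ holds. Let $\theta=\lceil c_2\ell/\Delta^2\rceil$. In a long epoch, $W>2L\theta$. After Rest, every holder has thus been matched with his seat at least $\theta$ times.

**Lemma E.3 (Removals Are Correct).** *In a good epoch, suppose $a_k$ leaves $S_i$. If it enters $V_i$, then it has a holder whom it prefers to $p_i$. Otherwise $p_i$ prefers his seat to $a_k$. In either case $n_i^k>c_1\ell/g^2$, where $g>0$ is the corresponding difference of means.*

*Proof.* In the first case $p_i$ lost $L$ consecutive duels to the holder, so (G2) and Lemma E.2(i) apply. In the second case, Lemma E.2(i) applies directly. ∎

### E.2 Reaching Stability

**Lemma E.4.** *At the end of a good epoch, all players have seats and the seats form a stable matching.*

*Proof.* We show by induction over turns that every holder has at least $\theta$ matches with his seat, and that a player who uses his turn makes a *best response*. This means that he moves to his favourite arm among those with which he blocks the current seating, and stays put if there is none.

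His own seat and all vacant arms are open. Consider a visit to an arm held by someone else.

- If the arm prefers its holder, then by Lemma E.2(ii) the visitor wins at most $\theta<W/2$ times.
- If the arm prefers the visitor, then by Lemma E.2(i) and (G2) he wins at least once in every $L$ steps. After $L\theta<W/2$ steps he has $\theta$ samples, and from then on he always wins.

So such an arm is open exactly when it prefers him to its holder. He has more than $\theta$ samples of each open arm, so he ranks them correctly. His claim, if he makes one, succeeds by Lemma E.2(ii). This completes the induction.

Next, at the start of any turn, no calm player belongs to a blocking pair. Such a player $p_i$ still has the seat he screened from, so by Lemma E.3 only arms in $V_i$ need attention. Each of these had a holder whom it preferred to $p_i$. A successful claim on it only improves its holder. If its holder ever moved away, it was vacant during that turn's probes, and $p_i$ would have become alert.

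The rest is the two-phase argument of [1]. In the first $K^2$ sweeps, each move takes a seated player to an arm he prefers, and no unseated player gains a seat. There are at most $N(K-1)<K^2$ moves, so some sweep has none. From that sweep to the end of this phase, no seated player belongs to a blocking pair.

This remains true in the last $K^2$ sweeps. Indeed, as long as it holds, only unseated players move. Such a move vacates no arm, improves one arm's assignment, and leaves the mover in no blocking pair. The arms can improve at most $NK\le K^2$ times in total. An unseated player is alert and can always move, since some arm is vacant. So every sweep that starts with an unseated player contains a move. If someone were unseated at the end, $K^2$ moves would have occurred and one more would be possible, a contradiction. ∎

### E.3 The Cost of Staying Stable

**Lemma E.5.** *Suppose a good epoch starts with seats forming a stable matching $M$.*

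*(i) Screen empties every $S_i$, nobody becomes alert, and the seats do not change.*

*(ii) If the previous epoch was also good and started with $M$, then the matching differs from $M$ in at most $CH(M)\ell$ steps of Screen.*

*Proof.* Write $H=H(M)$. Suppose a pending pair starts a stage with $n_i^k\ge c_2\ell/(d_i^k)^2$. One of the two differences in Definition 2 is at least $d_i^k$. By Lemma E.2(ii), either $p_i$ loses every challenge or his own intervals rule out $a_k$, so the pair is removed. The challenges add at most $L$ samples. Hence every pair still pending after Removal satisfies
$$v_i^k<c_2\ell/(d_i^k)^2+2L\le c_3\ell/(d_i^k)^2.\tag{2}$$

Let $s_0$ be the first index with $B_{s_0}\ge48c_3H\ell$. Since $B_1\le20H\ell$, we have $B_{s_0}\le96c_3H\ell$. By (2), from stage $s_0$ onward all row and column sums of $(x_i^k)$ are at most $1/2$. By (G3), each of these Sampling blocks at least doubles $n_i^k+L$ for every pending pair.

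Let $q\ge0$ be an integer such that, at the start of the epoch,
$$n_i^k+L\ge2^{-q}c_3\ell/(d_i^k)^2\quad\text{for all }(p_i,a_k)\notin M.\tag{3}$$
A pair pending after Removal in stage $s_0+q$ would violate (2). In any later stage there are no challenges and no active players. So the number of Screen steps away from $M$ is at most
$$\sum_{s\le s_0+q}(2KL+B_s)\le4B_{s_0+q}\le384c_3\,2^qH\ell.\tag{4}$$

For (i), condition (3) always holds with $q=\lceil\log_2(c_3/\Delta^2)\rceil$, because $L\ge\ell$. For this $q$,
$$B_{s_0+q}\le192c_3^2K\ell/\Delta^4\le W.$$
So stage $s_0+q$ is actually run, and all players enter Repair calm. By Lemma E.3, every probe is against a holder whom the arm prefers. By Lemma E.2(i) and (G2), that holder cannot lose $L$ times in a row. Nobody becomes alert, and no seat changes.

For (ii), part (i) shows that every pair outside $M$ was removed in the previous epoch. If $d_i^k<1$, the difference $g$ in Lemma E.3 is at most $d_i^k$, and so
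$$n_i^k>\frac{c_1\ln t_{r-1}}{(d_i^k)^2}\ge\frac{c_1\ell}{2(d_i^k)^2}.$$
If $d_i^k=1$, then $L\ge\ell/(d_i^k)^2$. Thus (3) holds with a $q$ that depends only on $\alpha$, and (4) gives the claim. ∎

### E.4 Putting It Together: Proof of Theorem 2

Since $t/\ln^2t=\Omega(t^{5/6})$, there is a constant $C_0$, depending only on $\alpha$, such that every epoch with $t_r\ge C_0(K/\Delta)^6$ is long. Let $r_0$ be the first such epoch. As $6(1+\xi)^3<8$,
$$t_{r_0+2}\le C(K/\Delta)^8.\tag{5}$$

By Lemma E.1 and Borel–Cantelli, almost surely all but finitely many epochs are good. Lemmas E.4 and E.5(i) then give the stable limit $M_\infty$.

Fix $r\ge r_0+2$ and let $\Gamma_r=\bigcap_{r'\ge r-2}G_{r'}$. On $\Gamma_r$, epoch $r-2$ ends with a stable seating that never changes again, so this seating is $M_\infty$. Lemma E.5(ii) then applies to epoch $r$. Outside Screen, only probes disturb the matching in that epoch.

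Let $Z_r$ count the probe steps of epoch $r$ that are duels in which the holder's interval does not lie below the prober's. On $\Gamma_r$, every probe proposal is of this kind. Each such step ends its probe with conditional probability at least $1/2$, and there are $2K^5$ probe slots. Hence $\mathbb EZ_r\le4K^5$.

The expected number of steps of epoch $r$ away from $M_\infty$ is therefore at most
$$C\,\mathbb E[H(M_\infty)]\ln t_r+4K^5+t_{r+1}\mathbb P(\Gamma_r^c).$$
The bounds in Lemma E.1 decrease at least geometrically in $r$, and $t_{r+1}\le Ct_{r-2}^{(1+\xi)^3}$. So the last term is at most $CK^3t_{r-2}^{-\xi}\ln t_{r-2}$, and its sum over $r$ is at most $CK^3$.

Finally, $\ln t_r$ grows geometrically. At most $C\ln\ln T$ epochs start by time $T$, and their values of $\ln t_r$ sum to at most $C\ln T$. Adding (5) for the steps before epoch $r_0+2$ proves the theorem. ∎

## F Proof of Theorem 3

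Fix $(p_i,a_k)\notin M$ with margin $d$. By the assumption on the means, the cap in Definition 2 has no effect, so each difference there is at most $d$. Raise $\mu_i^k$ and $\gamma_i^k$ by $d+\delta$, where $\delta>0$ creates no ties and is so small that
$$\lambda:=(1+\delta)(1-\varepsilon)(1+\delta/d)^2<1.$$
In the new market, whose law we call $\mathbb P'$, the pair blocks $M$.

Let $u=(1-\varepsilon)\ln T/d^2$ and $A=\{D_M(T)\le T/2,\ n_i^k(T+1)\le u\}$. By Markov's inequality, $\mathbb P'(A)\le2\,\mathbb E'U(T)/T$. The event $A$ depends on only the first $\lfloor u\rfloor$ entries of the two altered tables. Lemma A.1 with $\kappa\le u(d+\delta)^2$ gives
$$\mathbb P(A)^{1+1/\delta}\le T^\lambda\,\mathbb P'(A)\le2T^{\lambda-1}\,\mathbb E'U(T)\to0.$$

Apply this to every pair outside $M$. With probability tending to one, either $D_M(T)>T/2$, or each such pair is matched more than $(1-\varepsilon)\ln T/(d_i^k)^2$ times. All these matches occur in steps counted by $D_M(T)$, and each agent has at most one match per step. Summing over the pairs of an agent that attains $H(M)$ gives $D_M(T)>(1-\varepsilon)H(M)\ln T$ in the second case. For large $T$, the same holds in the first case.

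There are finitely many stable matchings, so this inequality holds for all of them simultaneously with probability tending to one. Taking expectations at $M=M_\infty$ and letting $\varepsilon\to0$ gives the last assertion. ∎
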